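# Returning to the Same Users: The Minimax Exponent for Fully Interactive User-Level Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

When each of $n$ users holds $T$ observations, the risk of locally private mean estimation stops improving in $T$ at a floor that is exponentially small in $n$. This was discovered for protocols in which every user speaks once. We ask where the floor lies when the analyst may return to the same users under the same total privacy budget $\alpha$.

For squared error, $\alpha\le1$ and every fixed dimension $d\ge100$, we show that the fully interactive minimax risk is $e^{o(n)}\max\{1/T,e^{-n\mathcal E}\}$. The exponent has a closed form and satisfies $\mathcal E=\{1+O(\alpha^2)\}\alpha^2/\{2(d+2)\}$. No sequentially interactive protocol has an exponent above $\alpha^2/\{4(d+2)\}$. At high privacy, returning to users therefore lowers the floor to roughly its square or below, and postpones the phase transition accordingly. Similar results hold for other moments and privacy levels. Some condition on the dimension is necessary, since the formula fails for $d\le2$.

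## 1 Introduction

Local differential privacy (LDP) requires people to randomise their data before anyone else sees them (e.g. Duchi et al., 2018). In its user-level form, each person holds $T$ observations and one guarantee covers them all. Estimation in this model has been studied by Girgis et al. (2022), Bassily and Sun (2023) and Zhao et al. (2024), among others.

Kent, Berrett and Yu (2024) found that extra observations help only up to a point. For $\alpha\le1$, the minimax squared error for a $d$-dimensional mean decays roughly like $1/T$ until it reaches a floor between $e^{-Cn\alpha^2/d}$ and $e^{-cn\alpha^2/d}$. The floor persists at $T=\infty$, where every user knows the mean exactly. Their analysis concerns *sequentially interactive* protocols, which take one message from each user.

Privacy itself imposes no such limit. A *fully interactive* protocol may question a user many times, provided that the whole conversation is private. Joseph et al. (2019, 2020) separated the two models using pointer-chasing problems built for that purpose. For standard statistical tasks, the evidence has pointed the other way. Full interaction does not improve the rates for simple hypothesis testing (Joseph et al., 2019), or for the estimation problems and protocols covered by Duchi and Rogers (2019).

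This paper asks whether the floor is set by privacy alone, or partly by the convention that users speak once. Because the floor is exponential, a constant gain in its exponent is a polynomial gain in risk. We find such a gain and compute the optimal exponent.

Several ingredients come from earlier work.

- Letting users who are not concerned by a question answer with pure noise is a device of Joseph et al. (2018, 2019). Tracking the realised privacy loss of a conversation was studied by Pan (2023).
- Bisection guided by likelihood weights goes back to Horstein (1963) and Burnashev and Zigangirov (1974).
- We backtrack in the manner of Feige et al. (1994). Carrying a denial signal alongside new data is an idea of Kudryashov (1979).
- Our exponent is an analogue of the function $E_0$ of Gallager (1965), and the last step of our lower bound adapts the guessing inequality of Arıkan (1996).
- Our potential function is in the spirit of sharp martingale inequalities, such as those of Dubins et al. (2009) for the diameter.

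### 1.1 General Setup

User $i\in[n]$ has an input $x_i$. A fully interactive protocol begins with public randomness $Z_0$ and runs for a bounded number of steps. At step $t$, the past $Z_{0:t-1}$ determines a speaker $i_t$ and a measure $\mu_t$. The speaker publishes $Z_t$, drawn from a positive density $f_t(\cdot\mid x_{i_t},Z_{0:t-1})$ with respect to $\mu_t$. Let
$$
L_{i,t}(x)=\prod_{s\le t:\ i_s=i}f_s(Z_s\mid x,Z_{0:s-1}),
$$
so that the transcript up to time $t$ has density $\prod_iL_{i,t}(x_i)$. The protocol is **$\alpha$-LDP** if, along every transcript,
$$
L_{i,t}(x)\le e^\alpha L_{i,t}(x')\qquad\text{for all }i,t,x,x'. \tag{1}
$$
This is the definition of Joseph et al. (2019), written in terms of densities. The case of $n$ steps with $i_t=t$ is the sequential model of Kent et al. (2024).

Let $\mathcal P_d$ be the set of distributions on $[-1,1]^d$, and write $\theta(P)$ for the mean of $P$. For finite $T$, the inputs are independent samples from $P^{\otimes T}$. For $T=\infty$, every input equals $\theta(P)$. Given $p>0$, define
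$$
\mathcal R^{\rm full}_{n,T,\alpha}=\inf\ \sup_{P\in\mathcal P_d}\mathbb E\|\hat\theta-\theta(P)\|_2^p,
$$
where the infimum is over $\alpha$-LDP protocols and functions $\hat\theta$ of the transcript. Restricting to sequential protocols gives $\mathcal R^{\rm seq}_{n,T,\alpha}$. Our proofs also cover the class of distributions on the Euclidean unit ball.

### 1.2 Contributions

- We prove a lower bound that holds however many times each user speaks (Theorem 1(i)).
- We construct a protocol attaining the same exponent, for finite and infinite $T$ (Theorem 1(ii) and (iii)). This locates the phase transition on the exponential scale.
- We show that sequential protocols fall short (Proposition 2), and that the formula cannot extend to all dimensions (Proposition 3).

### 1.3 Notation

Throughout, $d$, $p$ and $\alpha$ are fixed, and
$$
\rho=\frac pd,\qquad q=\frac{\rho}{1+\rho},\qquad r=1-q.
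$$
We write $\wedge$ and $\vee$ for minimum and maximum. Positive constants $c,C$ do not depend on $n$ or $T$, and every $o(n)$ term is uniform over $T\in\mathbb N\cup\{\infty\}$. A *box* is a product of half-open intervals. For a box $K$, we write $|K|$ for its longest side and $\Delta_K(x)$ for the sup-norm distance from $x$ to the complement of $K$.

## 2 Mean Estimation under Full Interaction

Define
$$
g(y)=qe^{ry}+re^{-qy}-1,\qquad \Gamma=\frac{g(\alpha)g(-\alpha)}{g(\alpha)+g(-\alpha)},\qquad \mathcal E=(1+\rho)\log(1+\Gamma). \tag{2}
$$
A second constant measures the protocol's ability to correct its own mistakes:
$$
\kappa=\frac14\log\cosh\frac\alpha4\ \wedge\ \frac17\log\frac1b,\qquad b=\frac{2+\cosh(\alpha/2)+(\alpha/2)/\sinh(\alpha/2)}{2+2\cosh(\alpha/2)}<1 .
$$

**Theorem 1.** *The following hold as $n\to\infty$.*

*(i) If $2\rho(e^{2\alpha}-1)\le1$, then*
$$
\mathcal R^{\rm full}_{n,T,\alpha}\ge c(nT)^{-p/2}\vee e^{-n\mathcal E-o(n)}.
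$$

*(ii) If $\rho\le1$, then*
$$
\mathcal R^{\rm full}_{n,T,\alpha}\le Cn^{4p}T^{-p/2}+e^{-n(\mathcal E\wedge\kappa)+o(n)}.
$$

*(iii) If $\alpha\le1$ and $d\ge50p$, then*
$$
\mathcal R^{\rm full}_{n,T,\alpha}=e^{o(n)}\big(T^{-p/2}\vee e^{-n\mathcal E}\big). \tag{3}
$$
*For each $\alpha>1$, (3) holds once $d/p$ is large enough.*

For squared error, (3) places the phase transition at $\log T=n\mathcal E+o(n)$. Lemma 5 in Appendix C shows that, for $\alpha\le1$,
$$
0.214\,q\alpha^2\le\mathcal E\le0.272\,q\alpha^2,\qquad \mathcal E=\frac{q\alpha^2}4\{1+O(\alpha^2)\}. \tag{4}
$$
Sequential protocols cannot reach this exponent.

**Proposition 2.** *For all $d$, $p$ and $\alpha$, we have $\mathcal R^{\rm seq}_{n,T,\alpha}\ge e^{-nq\alpha^2/8-o(n)}$.*

The next result explains why Theorem 1(iii) needs a condition on $d/p$.

**Proposition 3.** *For all $d$, $p$ and $\alpha$, we have $\mathcal R^{\rm full}_{n,T,\alpha}\ge e^{-o(n)}\cosh^{-n}(\alpha/2)$. If $d\le p$, then $\mathcal E>\log\cosh(\alpha/2)$, so (3) is false at $T=\infty$.*

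The upper bound is proved in Appendix A and the lower bounds in Appendix B. We now describe the protocol.

### 2.1 Polls and the Record Chain

For a given user, call $\log L_{i,t}(x)$ the *position* of the input $x$. Positions are public and start at zero. Condition (1) says that they always fit in an interval of length $\alpha$.

Every question in our protocol is a **poll**, a form of unary encoding (Erlingsson et al., 2014). A poll specifies disjoint classes $C_1,\dots,C_M$ of inputs, all at one position $y$, and two targets $D<y<U$. The reply is a vector $Z\in\{D,U\}^M$. Under the *null law*, its co-ordinates are independent with $\mathbb Ee^{Z_c}=e^y$. A user whose input lies in $C_c$ replies from the law with density $e^{Z_c-y}$ relative to the null law. A user in no class replies from the null law.

Taking $\mu_t$ to be the null law, we see that **a poll moves class $C_c$ to position $Z_c$ and leaves every other input where it was.** When $M=1$ and $y=0$, direct calculation shows that the null mean of $e^{Z/2}$ and the in-class mean of $e^{-Z/2}$ both equal
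$$
\beta(D,U)=\frac{\cosh\{(U+D)/4\}}{\cosh\{(U-D)/4\}}. \tag{5}
$$

Fix an integer $k\ge2$ and let $\delta=\alpha/(k+1)$. The **record chain** starts at $S_0=0$. For $j\in[k]$, it moves to one of the two points
$$
D_j=\min_{l<j}S_l-\delta,\qquad U_j=\max_{l<j}S_l+\delta .
$$
The intervals $[D_j,U_j]$ are nested, and $U_k-D_k=\alpha$. Let $\mathbb P_0$ be the law under which $e^{S_j}$ is a martingale, and let $d\mathbb P_1=e^{S_k}d\mathbb P_0$. In successive polls with targets $D_j,U_j$, a class has $\mathbb P_1$ transitions if it contains the user's input, and $\mathbb P_0$ transitions otherwise. Finally, set
$$
H_j(S_{1:j})=\mathbb E_0(e^{rS_k}\mid S_{1:j})\in[e^{-\alpha},e^\alpha],\qquad z_k=H_0.
$$

**Lemma 4.** *As $k\to\infty$, we have $z_k^{1+\rho}\to e^{-\mathcal E}$ and $\mathbb E_1\beta(D_k,U_k)^2\to b$.*

### 2.2 Estimation Procedure

Each user first replaces their data by the sample mean, so inputs are points of $[-1,1]^d$. The parameters are a target exponent $\gamma$, integers $k,m\ge2$ and a tolerance $\sigma>0$. Put $\tau=n\sigma$ and $h=n^3\sigma$.

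The analyst keeps a stack of nested boxes and works in *epochs*. In each epoch, a fresh *batch* of $m$ users is polled $k$ times to shrink the top box, and once more to audit it. A standing *panel* of $m$ users chooses among the candidate boxes that the batch produces.

**Algorithm 1** (main protocol)

1. Start with the stack $K_0=[-2,2)^d$ and an ordered panel of $m$ users.
2. While at least $2m$ users remain unrecruited, run the following epoch. Let $K_s$ be the top box and put $\lambda_s=|K_s|\vee h$.
   - (a) Draw $\eta$ uniformly from $[(n-s)\tau,(n-s+\frac12)\tau]$. Call an input $x$ *inner* if $\Delta_{K_s}(x)>\eta$, and *outer* otherwise.
   - (b) Draw $\xi$ uniformly from $[0,1]^d$. Let $B_0\supseteq K_s$ be the cube of side $2\lambda_s$ whose lower corner is that of $K_s$ minus $\lambda_s\xi$.
   - (c) Recruit a batch of $m$ users and mark all panel members active. For $j=1,\dots,k$, run Algorithm 2 to obtain a box $B_j$ and, for each batch user $i$, a value $S_j^{(i)}$.
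   - (d) Poll each batch user $i$ with the single class of outer inputs and targets $D_k^{(i)},U_k^{(i)}$. Call the reply $Y_i$, and put $\beta_i=\beta(D_k^{(i)},U_k^{(i)})$.
   - (e) The epoch *succeeds* if $\prod_i\beta_ie^{Y_i/2}\le e^{-4\gamma m}$ and $K_s\cap B_k\ne\emptyset$. In that case, push $K_{s+1}=K_s\cap B_k$ and replace the inactive panel members by fresh users.
   - (f) Otherwise the epoch *fails*. Pop $K_s$ unless $s=0$, and replace the whole panel by fresh users.
3. Return the centre $\hat\theta$ of the top box.

Below, successive bisections of $B_0$ cycle through the co-ordinates. The class of a box is the set of inner inputs in it.

**Algorithm 2** (pass $j$)

1. Start with the single *leaf* $B_{j-1}$, of weight one.
2. For each batch user $i$ in turn:
   - (a) While some leaf has more than $1/m$ of the total weight, bisect it and share its weight equally between the halves.
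   - (b) Poll user $i$ with one class for each leaf and targets $D_j^{(i)},U_j^{(i)}$.
   - (c) Multiply the weight of each leaf $c$ by $H_j(S^{(i)}_{1:j-1},Z_c)/H_{j-1}(S^{(i)}_{1:j-1})$.
3. Give every leaf the score zero. While at least two leaves remain in contention:
   - (a) Take a contending leaf with the lowest score.
   - (b) Poll the first active panel member not yet asked about this leaf, using its class alone and targets $\pm\alpha/2$. Add the reply to its score.
   - (c) Remove the leaf from contention if every active member has now been asked about it.
4. Let $B_j$ be the remaining leaf, and deactivate the members who were asked about it. Let $S_j^{(i)}$ be the co-ordinate of user $i$'s reply for the leaf that contained $B_j$ at the time of that reply.

The winning leaf is never put to every active member, so some member always stays active.

### 2.3 Discussion

The factor of two has a heuristic explanation. At high privacy, the exponent is proportional to the variance of the true input's position. A single message confines that position to an interval of length $\alpha$ chosen in advance, which allows variance $\alpha^2/4$. This is also the source of the bound $\alpha^2/8$ on the mutual information of one message (Wang et al., 2016). Repeated polls let the interval grow around the path, and a Brownian motion stopped when its *range* reaches $\alpha$ has variance $\alpha^2/2$.

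This gain does not by itself give a risk bound. It requires discarding most inputs after every pass, while the risk is sensitive to exponentially rare mistakes. A wrong first decision may go uncorrected with probability only about $e^{-n\mathcal E}$. Yet spending a fixed fraction of the users on checks would lower the exponent.

The protocol therefore pays for its checks with budget that belongs to *false* inputs. A panel member who is never asked about the winning leaf can serve again. The audit moves only outer inputs, within an interval that the passes have already opened.

| Setting | Exponent of the floor | Reference |
|---|---|---|
| Sequential | between $\alpha^2/(20d)$ and $48\alpha^2/d$ | Kent et al. (2024), proof of Proposition 3 |
| Sequential | at most $\alpha^2/\{4(d+2)\}$ | Proposition 2 |
| Fully interactive, $d\ge100$ | exactly $\mathcal E=\{1+O(\alpha^2)\}\alpha^2/\{2(d+2)\}$ | Theorem 1 |
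| Fully interactive, $d\le2$ | at most $\log\cosh(\alpha/2)<\mathcal E$ | Proposition 3 |

*Table 1: Exponents per user for squared error, with $\alpha\le1$ and $T=\infty$.*

For example, take $p=2$, $d\ge100$, $\alpha\le1$ and $T=\lceil e^{n\mathcal E}\rceil$. The fully interactive risk is $T^{-1+o(1)}$. For large $n$, every sequential protocol has worst-case risk at least $T^{-0.59}$.

## 3 Conclusions

The floor of Kent et al. (2024) survives full interaction, but its height depends on the model of interaction. When $d/p$ is large enough, the height imposed by privacy alone is given by (2).

Two limitations remain. We have not found the smallest dimension in which (3) holds. For squared error and $\alpha\le1$, it lies between $3$ and $100$, and the exponent in lower dimensions is open. Also, the protocol is designed for asymptotic optimality, and we make no claim about its performance at moderate $n$.

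# Appendices

## A Proof of the Upper Bound

*Proof of Theorem 1(ii).* Fix $0<\gamma<\mathcal E\wedge\kappa$. By Lemma 4 and the definition of $\kappa$, we can choose $k$ so that
$$
z_k^{1+\rho}\le e^{-\gamma},\qquad \mathbb E_1\beta(D_k,U_k)^2\le e^{-7\gamma},\qquad e^{4\gamma}<\cosh(\alpha/4). \tag{6}
$$
Fix $m\ge2$ with $e^{2\gamma m}\ge4^p$. In this proof, constants $C$ may depend on $k$ and $\gamma$, but not on $m$.

In Steps 2–6 we take $\sigma\le n^{-3}$, fix $\theta\in[-1,1]^d$, and fix inputs with $\max_i\|x_i-\theta\|_\infty\le\sigma$.

**Step 1: Privacy.** Consider a batch user $i$. By induction, before pass $j$ all inner inputs in $B_{j-1}$ are at position $S^{(i)}_{j-1}$. Outer inputs remain at zero until the audit. Every poll is therefore well defined. All positions lie in $[D_k^{(i)},U_k^{(i)}]$, which has length $\alpha$.

Now consider a panel member. After being asked about a winning leaf, or after a failed epoch, the member takes part in no later pass. Otherwise, all later classes lie inside the winning leaf, and so avoid the losing leaves. The classes put to one member are thus pairwise disjoint, and all positions lie in $\{0,\pm\alpha/2\}$. This proves (1) for arbitrary inputs and transcripts.

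**Step 2: Boundary effects.** Each leaf created in line 2(a) of Algorithm 2 has more than $1/(2m)$ of the total weight. Hence at most $2m$ leaves are added per user, and a pass has at most $2m^2$ leaves. Every leaf of an epoch is therefore obtained from $B_0$ by at most $2km^2$ bisections.

The faces of all such boxes lie on a finite family of hyperplanes, whose size does not depend on $n$. Each hyperplane has a position uniform on an interval of length $\lambda_s\ge h$. Call an epoch *regular* if $|\Delta_{K_s}(\theta)-\eta|>\sigma$ and $\theta$ is further than $n\tau$ from all these hyperplanes. Since $\sigma/\tau=n\tau/h=1/n$,
$$
\mathbb P(\text{the epoch is irregular}\mid\text{past})\le C_m/n, \tag{7}
$$
where $C_m$ may depend on $m$. In a regular epoch, each $x_i$ is inner exactly when $\theta$ is, and lies in the same leaves as $\theta$.

Call a pushed box *sound* if its epoch was regular, $\theta$ was inner and $\theta\in B_k$. Call $K_0$ sound as well. Every sound box satisfies
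$$
\Delta_{K_s}(\theta)\ge(n-s+1)\tau.
$$
For $s=0$, this holds because $(n+1)\tau\le1$. For a sound $K_{s+1}=K_s\cap B_k$, it follows from $\Delta_{K_s}(\theta)>\eta\ge(n-s)\tau$ and $\Delta_{B_k}(\theta)\ge n\tau$. Consequently, **$\theta$ can be outer only when the top box is unsound.**

**Step 3: The panel.** Condition on the past and on $\eta,\xi$, and suppose that the epoch is regular with $\theta$ inner. Call the leaf containing $\theta$ the *true leaf*. Consider the *ideal epoch*, in which the true leaf is always declared the winner. We couple it with the real epoch so that the two agree until the true leaf first loses.

Condition further on all batch replies in the ideal epoch. For each pass and each leaf, generate an infinite independent sequence of panel replies. These follow the in-class law for the true leaf and the null law for the others.

In pass $j$, let $M_j$ be the supremum of all partial sums for all false leaves, including the empty sums. For one false leaf, the exponential of the partial sum is a martingale with mean one. Ville's inequality shows that $\sup_t\exp(\text{partial sum}/2)$ exceeds $u$ with probability at most $u^{-2}$, so its mean is at most two. Summing over leaves gives $\mathbb Ee^{M_j/2}\le4m^2$.

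Let $N_j$ be the first time that the true leaf's partial sum exceeds $M_j$. By independence, Markov's inequality and (5),
$$
\mathbb P(N_j>t)\le4m^2\cosh^{-t}(\alpha/4).
$$
The $N_j$ are conditionally independent. Writing $N=\sum_jN_j$, the last condition in (6) gives
$$
\mathbb E(e^{4\gamma N}\mid\text{ideal batch replies})\le Cm^{2k}. \tag{8}
$$

Once its score exceeds $M_j$, the true leaf never again has the lowest score. It is therefore polled at most $N_j$ times in pass $j$. It follows that the true leaf can lose in some pass only if $N\ge m$. If it wins every pass, at most $N$ members are deactivated.

**Step 4: The batch.** In the ideal epoch, the chains $S^{(i)}$ are independent with law $\mathbb P_1$. Generate them in advance and condition on them. The co-ordinates of false leaves still follow the null law, so line 2(c) of Algorithm 2 preserves the conditional mean of their weights.

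Before each poll, the true leaf has at most $1/m$ of the total weight. Its weight is then multiplied by at most $e^{2\alpha}$. Given the chains and the earlier passes, the total weight $W_j$ at the end of pass $j$ therefore has mean at most
$$
(1+e^{2\alpha}/m)^m\le\exp(e^{2\alpha}).
$$
The final weight of the true leaf is
$$
\frac{\operatorname{vol}(B_j)}{\operatorname{vol}(B_{j-1})}\prod_i\frac{H_j(S^{(i)}_{1:j})}{H_{j-1}(S^{(i)}_{1:j-1})}\le W_j .
$$
Put $\omega=\operatorname{vol}(B_k)/\operatorname{vol}(B_0)$. Multiplying over $j$ and taking conditional expectations gives
$$
\mathbb E(\omega\mid\text{chains})\le C\prod_iz_ke^{-rS_k^{(i)}}.
$$
Since $r\rho=q$, we have $\mathbb E_1e^{-r\rho S_k}=\mathbb E_0e^{rS_k}=z_k$. As $\rho\le1$, Jensen's inequality and (6) yield
$$
\mathbb E\omega^\rho\le Cz_k^{(1+\rho)m}\le Ce^{-\gamma m}. \tag{9}
$$

All users are inner, so the audit replies follow the null law. By Markov's inequality, (5) and (6), the ideal epoch fails with probability at most
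$$
e^{4\gamma m}\{\mathbb E_1\beta(D_k,U_k)^2\}^m\le e^{-3\gamma m}. \tag{10}
$$

**Step 5: A potential for the stack.** Give each pushed box $K_s$ the value
$$
\phi_s=\begin{cases}4^p\omega^\rho\vee e^{-\gamma m},&\text{if it is sound},\\ e^{2\gamma m},&\text{otherwise},\end{cases}
$$
where $\omega$ comes from the epoch that pushed it. All values lie in $[e^{-\gamma m},e^{2\gamma m}]$. Between epochs, define
$$
\Psi=\exp(\gamma\times\text{number of users recruited})\prod_{s\ge1\text{ on the stack}}\phi_s .
$$
An epoch recruits at most $2m$ users. It therefore multiplies $\Psi$ by at most $e^{4\gamma m}$, and by at most $e^{3\gamma m}$ if it fails. We bound the conditional mean of this multiplier in three cases.

*Irregular epochs.* By (7), these contribute at most one when $n$ is large.

*Regular epochs with $\theta$ outer.* The top box is unsound by Step 2, so a failure has multiplier exactly one. All users are outer, so $\prod_ie^{-Y_i/2}/\beta_i$ has mean one by (5). Success thus has probability at most $e^{-4\gamma m}$. The mean multiplier is at most two.

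*Regular epochs with $\theta$ inner.* By (8), the true leaf loses with probability at most $Cm^{2k}e^{-4\gamma m}$, which contributes at most $Cm^{2k}$. By (10), the event that it always wins but the epoch fails contributes at most one. In the remaining event a sound box is pushed. By (8) and (9), this event contributes at most
$$
\mathbb E\big\{e^{\gamma(m+N)}(4^p\omega^\rho+e^{-\gamma m})\big\}\le Cm^{2k},
$$
where the expectation refers to the ideal epoch.

There are at most $n/m$ epochs, and initially $\Psi=e^{\gamma m}$. Hence, for large $n$,
$$
\mathbb E\Psi_{\rm end}\le e^{\gamma m}(Cm^{2k})^{n/m}. \tag{11}
$$

**Step 6: From the potential to the error.** Cyclic bisection gives $|B_k|\le4\lambda_s\omega^{1/d}$. Whether or not $K_{s+1}$ is sound, we therefore have
$$
\lambda_{s+1}\le\lambda_s,\qquad\lambda_{s+1}^p\le h^p\vee\phi_{s+1}\lambda_s^p.
$$
Since $\lambda_0=4$, induction gives $\lambda_s^p\le h^p\vee4^p\prod_{1\le l\le s}\phi_l$.

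The highest sound box on the final stack contains both $\theta$ and $\hat\theta$, and the boxes above it have values at least one. More than $n-2m$ users have been recruited. Thus (11) implies
$$
\mathbb E\|\hat\theta-\theta\|_\infty^p\le(n^3\sigma)^p+4^pe^{-\gamma(n-3m)}(Cm^{2k})^{n/m}. \tag{12}
$$
The required size of $n$ does not depend on $\sigma$, $\theta$ or the inputs. If $\sigma>n^{-3}$, the estimator $\hat\theta=0$ satisfies (12) instead.

**Step 7: Conclusion.** Take $\sigma=n(T^{-1/2}\vee e^{-n\gamma/p})$. By Hoeffding's inequality, all sample means lie within $\sigma$ of $\theta(P)$ in sup-norm, except with probability at most $2nde^{-n^2/2}$. The loss is bounded, so this event is negligible.

Apply (12) conditionally on the inputs and use $\|\cdot\|_2\le\sqrt d\,\|\cdot\|_\infty$. We obtain
$$
\mathcal R^{\rm full}_{n,T,\alpha}\le d^{p/2}n^{4p}T^{-p/2}+\exp\Big[-n\Big\{\gamma-\frac{\log(Cm^{2k})}m\Big\}+o(n)\Big].
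$$
Letting $m\to\infty$ and then $\gamma\uparrow\mathcal E\wedge\kappa$ completes the proof. ∎

## B Proofs of the Lower Bounds

### B.1 Preliminary Results

Let $w=g(-\alpha)/\{g(\alpha)+g(-\alpha)\}$, so that $wg(\alpha)=(1-w)g(-\alpha)=\Gamma$. For $0<v\le l\le u\le e^\alpha v$, define
$$
\begin{aligned}
F(l,u,v)&=l^r\Big\{1+w\,g\Big(\log\frac ul\Big)+(1-w)\,g\Big(\log\frac vl\Big)\Big\}\\
&=rl\{wu^{-q}+(1-w)v^{-q}\}+q\{wu^r+(1-w)v^r\}.
\end{aligned}
$$
The function $g$ is convex, with minimum $g(0)=0$. Hence $F$ has the following properties.

- **(F1)** $F$ is affine in $l$, increasing in $u$ and decreasing in $v$, and $F(1,1,1)=1$.
- **(F2)** $F(l,u,v)\le(1+\Gamma)l^r$, with equality when $u=e^\alpha v$ and $l\in\{u,v\}$.

For (F2), note that $wg(a)+(1-w)g(-a')$ is convex on the triangle $a,a'\ge0$, $a+a'\le\alpha$. Its values at the vertices are $0$, $\Gamma$ and $\Gamma$.

The key property is the following one-step inequality.

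- **(F3)** Assume that $2\rho(e^{2\alpha}-1)\le1$. Let $u,v$ be $\mu$-integrable functions with $0<v\le u\le e^\alpha v$. There is a probability density $\nu$, depending only on $u$, $v$ and $\mu$, such that every measurable $l$ with $v\le l\le u$ satisfies
$$
\int F(l,u,v)\,\nu^q\,d\mu\ge F(\bar l,\bar u,\bar v),
$$
where $\bar l,\bar u,\bar v$ denote the $\mu$-integrals.

*Proof of (F3).* Put
$$
G=\{wu^{-q}+(1-w)v^{-q}\}^{-1/q},\qquad \pi=w(G/u)^q,\qquad A=\pi u+(1-\pi)v.
$$
Then $F=G^{-q}(rl+qA)$. Both $G$ and $A$ are homogeneous of degree one in $(u,v)$ and take values in $[v,u]$.

Set $v=1$ and differentiate in $u\in[1,e^\alpha]$. We have $G'=G\pi/u$ and $\pi'=-q\pi(1-\pi)/u$, so
$$
G''=-\frac{(1+q)G\pi(1-\pi)}{u^2},\qquad \pi''=\frac{q\pi(1-\pi)\{1+q(1-2\pi)\}}{u^2}\ge0.
$$
Thus $G$ is concave, and $A''=2\pi'+(u-1)\pi''\ge2\pi'$. Consequently,
$$
A''-e^{-\alpha}G''\ge\frac{\pi(1-\pi)}{u^2}\{(1+q)e^{-\alpha}-2qe^\alpha\}\ge0.
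$$
The last inequality is equivalent to the assumption on $\rho$. Hence $A-e^{-\alpha}G$ is convex.

Write $G_*=G(\bar u,\bar v)$ and $A_*=A(\bar u,\bar v)$. Apply Jensen's inequality to $u/v$ under the probability measure $v\,d\mu/\bar v$. For some $\varepsilon\in[0,1)$, this gives
$$
\int G\,d\mu=(1-\varepsilon)G_*,\qquad \int A\,d\mu\ge A_*-\varepsilon e^{-\alpha}G_*.
$$
Also $e^{-\alpha}G_*\le\bar v\le r\bar l+qA_*$. Taking $\nu=G/\int G\,d\mu$, we conclude that
$$
\int F\nu^q\,d\mu=\frac{r\bar l+q\int A\,d\mu}{(\int G\,d\mu)^q}\ge\frac{r\bar l+qA_*}{G_*^q}\cdot\frac{1-q\varepsilon}{(1-\varepsilon)^q}\ge F(\bar l,\bar u,\bar v).\qquad∎
$$

### B.2 Proof of Theorem 1(i)

The term $c(nT)^{-p/2}$ is the usual non-private bound, given by Le Cam's two-point method. It remains to prove the exponential term.

**Step 1: A finite family.** Let $\Theta$ be a grid of mesh $\zeta$ in $[-d^{-1/2},d^{-1/2}]^d$. For $\theta\in\Theta$, let $P_\theta$ be the product distribution on $\{\pm d^{-1/2}\}^d$ with mean $\theta$. Given a protocol, set
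$$
l_{i,t}(\theta)=\int L_{i,t}\,dP_\theta^{\otimes T},\qquad u_{i,t}=\max_{\theta\in\Theta}l_{i,t}(\theta),\qquad v_{i,t}=\min_{\theta\in\Theta}l_{i,t}(\theta).
$$
When $T=\infty$, read $l_{i,t}(\theta)=L_{i,t}(\theta)$.

By independence of the inputs, the transcript density $f_\theta$ is the product of the final values of $l_{i,t}(\theta)$. By (1), $u_{i,t}\le e^\alpha v_{i,t}$. For the speaker $i=i_t$,
$$
\int l_{i,t}(\theta)\,d\mu_t=l_{i,t-1}(\theta),\qquad\int u_{i,t}\,d\mu_t\ge u_{i,t-1},\qquad\int v_{i,t}\,d\mu_t\le v_{i,t-1}.
$$

**Step 2: A common reference law.** Let $\Pi_t=\prod_iF(l_{i,t}(\theta),u_{i,t},v_{i,t})$. Only the speaker's factor changes at step $t$. By (F3) and (F1), there is a conditional density $\nu_t$, not depending on $\theta$, with
$$
\int\Pi_t\,\nu_t^q\,d\mu_t\ge\Pi_{t-1}.
$$
The product $\nu=\prod_t\nu_t$ is a probability density on transcripts. Integrate out the messages from last to first, and apply (F2) to each user's final factor. Since $\Pi_0=1$,
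$$
\int f_\theta^r\,\nu^q\ge(1+\Gamma)^{-n}=e^{-rn\mathcal E}\qquad\text{for every }\theta\in\Theta. \tag{13}
$$

**Step 3: Obtaining the risk bound.** Let $\ell_\theta=\|\hat\theta-\theta\|_2\vee\zeta$. Since $pr=dq$, we may write
$$
f_\theta^r\nu^q=(f_\theta\ell_\theta^p)^r(\nu\ell_\theta^{-d})^q.
$$
Average (13) over $\Theta$ and apply Hölder's inequality to obtain
$$
e^{-rn\mathcal E}\le\Big(\max_{\theta}\mathbb E_\theta\ell_\theta^p\Big)^r\Big\{\sup_{y\in\mathbb R^d}\frac1{|\Theta|}\sum_\theta(\|y-\theta\|_2\vee\zeta)^{-d}\Big\}^q.
$$
We have $|\Theta|\ge c\zeta^{-d}$, and a ball of radius $2^j\zeta$ contains at most $C2^{jd}$ grid points. Each dyadic shell around $y$, out to radius one, therefore contributes at most $C$ to the average. More distant points contribute at most one in total. For small $\zeta$, the supremum is thus at most $C\log(1/\zeta)$, and
$$
\max_\theta\mathbb E_\theta\|\hat\theta-\theta\|_2^p\ge\frac{e^{-n\mathcal E}}{\{C\log(1/\zeta)\}^\rho}-\zeta^p.
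$$
Choosing $\zeta^p=e^{-2n\mathcal E}$ completes the proof. ∎

### B.3 Proof of Proposition 2

We use a standard bounded-range argument (compare Cesar and Rogers, 2021). Keep the notation of Appendix B.2, with user $t$ speaking only at step $t$. Take $\nu_t=u_{t,t}/\int u_{t,t}\,d\mu_t$. Given the past, $\log\{l_{t,t}(\theta)/\nu_t\}$ takes values in an interval of length $\alpha$.

Let $\psi(s)=\log\int l_{t,t}(\theta)^s\nu_t^{1-s}\,d\mu_t$. Then $\psi(0)=\psi(1)=0$. Moreover, $\psi''$ is the variance of this log-ratio under a tilted law, so $\psi''\le\alpha^2/4$. It follows that $\psi(r)\ge-rq\alpha^2/8$.

Integrating out the messages gives (13) with $q\alpha^2/8$ in place of $\mathcal E$. Step 3 of Appendix B.2 then applies with the same replacement. ∎

### B.4 Proof of Proposition 3

We use the reduction to randomised response of Kairouz et al. (2015). Take two distinct point masses. Label the resulting inputs $0$ and $1$, and let $L_i(0),L_i(1)$ be user $i$'s final likelihoods. With $a=e^\alpha/(1+e^\alpha)$, put
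$$
L_i'(y)=\frac{aL_i(y)-(1-a)L_i(1-y)}{2a-1},\qquad y\in\{0,1\}.
$$
By (1), $L_i'\ge0$. Also $L_i(y)=aL_i'(y)+(1-a)L_i'(1-y)$.

Each product $\prod_iL_i'(y_i)$ integrates to one, because it is an affine combination of transcript densities. The transcript can therefore be simulated from $n$ independent bits, each equal to the common label with probability $a$. The sum of the two error probabilities of any test is thus at least
$$
\mathbb P\{\mathrm{Bin}(n,1-a)>n/2\}=e^{-o(n)}\{4a(1-a)\}^{n/2}=e^{-o(n)}\cosh^{-n}(\alpha/2).
$$
Le Cam's method gives the risk bound.

When $\rho=1$, (2) gives
$$
e^{\mathcal E}=\Big\{\frac{1+\cosh(\alpha/2)}2\Big\}^2>\cosh(\alpha/2).
$$
By Lemma 4, $e^{-\mathcal E}$ is the limit of $(\mathbb E_0e^{rS_k})^{1/r}$, which is non-decreasing in $r$. Hence $\mathcal E$ is non-decreasing in $\rho$, and the strict inequality holds for every $\rho\ge1$. ∎

## C Auxiliary Technical Details

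*Proof of Lemma 4.* Put $U_0=D_0=0$ and $F_j=F(e^{S_j},e^{U_j},e^{D_j})$. The targets $D_j,U_j$ are determined by $S_{1:j-1}$, and $F$ is affine in its first argument. Therefore
$$
\mathbb E_0(F_j\mid S_{1:j-1})=F(e^{S_{j-1}},e^{U_j},e^{D_j}).
$$
An endpoint moves at step $j$ only if it was equal to $S_{j-1}$, and it then moves by $\delta$. The right-hand side thus exceeds $F_{j-1}$ by an amount between $0$ and $e^\alpha\{g(\delta)+g(-\delta)\}=O(k^{-2})$.

We have $F_0=1$ and, by (F2), $F_k=(1+\Gamma)e^{rS_k}$. Hence $(1+\Gamma)z_k=1+O(1/k)$, which proves the first limit.

For the second, let $J$ count the upward records in the first $k-1$ steps, so that $U_k=(J+1)\delta$. Fix $j\in[k-1]$. By time $k-1$, the chain has visited exactly one of $j\delta$ and $-(k-j)\delta$. It has visited the former exactly when $J\ge j$. Optional stopping for the $\mathbb P_1$-martingale $e^{-S}$ gives
$$
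\mathbb P_1(J\ge j)=\frac{e^{k\delta}-e^{j\delta}}{e^{k\delta}-1}.
$$
Thus $e^{U_k}$ converges in law to the uniform distribution on $[1,e^\alpha]$, and
$$
\mathbb E_1\cosh(U_k-\alpha/2)\to\frac12\Big\{\cosh(\alpha/2)+\frac{\alpha/2}{\sinh(\alpha/2)}\Big\}.
$$
By (5), $\beta(D_k,U_k)^2=\{1+\cosh(U_k-\alpha/2)\}/\{1+\cosh(\alpha/2)\}$, and the second limit follows. ∎

**Lemma 5.** *For all $\alpha,\rho>0$,*
$$
\frac{rq\alpha^2}{4\cosh(\alpha/2)}\le\Gamma\le rq\sinh^2(\alpha/2).
$$
*If $\alpha\le1$, then (4) holds and $\kappa\ge0.0055\,\alpha^2$.*

*Proof.* Integrating $g'$ gives
$$
g(\pm\alpha)=2rq\int_0^\alpha e^{\pm(r-1/2)t}\sinh(t/2)\,dt.
$$
By Jensen's inequality, $g(\pm\alpha)\ge\frac12rq\alpha^2e^{\pm y}$ for a single $y$ with $|y|\le\alpha/2$. Since $1/\Gamma=1/g(\alpha)+1/g(-\alpha)$, the lower bound follows.

For the upper bound, use $\cosh(s\alpha)-1\le s^2(\cosh\alpha-1)$ for $s\in[0,1]$:
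$$
\Gamma\le\frac{g(\alpha)+g(-\alpha)}4=\frac{q\{\cosh(r\alpha)-1\}+r\{\cosh(q\alpha)-1\}}2\le rq\sinh^2(\alpha/2).
$$

Now let $\alpha\le1$. Then $\cosh(\alpha/2)\le1.1277$, $\sinh^2(\alpha/2)\le0.272\alpha^2$ and $\Gamma\le0.068$. Together with $\Gamma(1-\Gamma/2)\le r\mathcal E\le\Gamma$, the bounds above give (4).

Finally, put $t=\alpha/2$. We have
$$
\cosh t-\frac t{\sinh t}\ge\frac{t^2}2+\frac{t^2}{6+t^2}\ge0.165\,\alpha^2.
$$
Hence $\log(1/b)\ge1-b\ge0.165\alpha^2/4.256\ge0.0387\alpha^2$. Also $\log\cosh(\alpha/4)\ge\log(1+\alpha^2/32)\ge\alpha^2/33$. Both terms in the definition of $\kappa$ are therefore at least $0.0055\alpha^2$. ∎

*Proof of Theorem 1(iii).* If $\alpha\le1$ and $\rho\le1/50$, then $2\rho(e^{2\alpha}-1)<1$ and $q\le1/51$. By Lemma 5,
$$
\mathcal E\le0.272\alpha^2/51<0.0055\alpha^2\le\kappa.
$$
Parts (i) and (ii) now give (3). For general $\alpha$, we have $\mathcal E\le q\sinh^2(\alpha/2)\to0$ as $\rho\to0$, while $\kappa>0$ does not depend on $\rho$. Both parts therefore apply, with $\mathcal E<\kappa$, once $\rho$ is small enough. ∎
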